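# CURRENT STATUS REGRESSION WITH DISCRETE ERRORS

Claude

*Autonomous unpublished manuscript*

We study the slope in linear regression under current status censoring when the error distribution has many atoms of unknown position and size. Although the likelihood is discontinuous, the problem has a Gaussian efficiency theory, at a rate faster than $\sqrt n$. We compute the efficient information, attain it by integrating the likelihood over the positions of the atoms, and obtain the minimax risk with its exact constant.

Key words: Binary choice, change point, integrated likelihood, local asymptotic normality, semiparametric efficiency.

AMS Subject Classification: 62G20, 62N02, 62C20.

## 1. Introduction

Let $Y=\theta Z+\varepsilon$, where the error has distribution function $F$ and is independent of the covariate $Z$ and an inspection time $C$. We observe $n$ independent copies of $(\Delta,C,Z)$, where $\Delta=1\{Y\le C\}$. Thus
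$$\mathrm P(\Delta=1\mid C,Z)=F(C-\theta Z).$$
Write $q_\theta$ for the density of $C-\theta Z$, and $h_\theta(u)$ and $\sigma_\theta^2(u)$ for the mean and variance of $Z$ given $C-\theta Z=u$. If $F$ has a smooth density $f$, the efficient information for $\theta$ in the sample is
$$n\int\frac{f^2}{F(1-F)}\,q_\theta\,\sigma_\theta^2\,du. \tag{1.1}$$

To explain why maximum likelihood may behave irregularly in this model, Murphy, Van der Vaart and Wellner [18] contrast the smooth case with that of a known discrete $F$, which they compare to sampling from a uniform distribution. The discrete distributions behind their remark, the maximum likelihood estimates of $F$, have many small atoms. We ask what takes the place of (1.1) if the true $F$ has many small atoms and is unknown.

At first sight nothing does. The likelihood is a step function of $\theta$, and the squared Hellinger distance between $\theta$ and $\theta+t$ is proportional to $|t|$ rather than $t^2$. We show that there is an efficient information nevertheless. Let $F$ jump from $a_j$ to $b_j=a_j+p_j$ at $u_j$. The information is
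$$I_n(\theta,F)=\frac{n^2}{6}\sum_j g_j^4\,q_\theta^2(u_j)\,\sigma_\theta^2(u_j),\qquad g_j=\int_{a_j}^{b_j}\frac{dv}{\sqrt{v(1-v)}}. \tag{1.2}$$
It is quadratic in the sample size. Yet it has the usual meaning: there is a locally asymptotically normal least favorable model, and $N(0,I_n^{-1})$ is the best approximate error distribution of an estimator. This holds for about $m$ separated atoms with $g_j=O(1/m)$, whenever $m\to\infty$ and $m^3/n\to0$.

The regularity comes from not knowing where the atoms are. After integration over their positions the likelihood has a score function, in which the missing density $f$ is replaced by $\sum_jp_j\rho_j$, with $\rho_j$ the posterior density of $u_j$. The factor $1/6$ is the expected squared $L_2$-norm of this posterior density on its natural scale.

## 2. History and Related Work

For smooth $F$, the bound (1.1) is due to Cosslett [6]. It is attained by the kernel estimator of Klein and Spady [16] and by the penalized likelihood estimator of [18]. Groeneboom and Hendrickx [10] obtained $\sqrt n$-consistent and efficient estimators from score equations based on the nonparametric maximum likelihood estimator. Balabdaoui, Groeneboom and Hendrickx [2] and Kuchibhotla and Patra [17] treat single index models. All these efficiency results require a differentiable link. For the unpenalized estimator, $n^{-1/3}$ rate bounds are given in [18] and by Balabdaoui, Durot and Jankowski [1].

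A fixed number of jumps leads to change point theory, with non-Gaussian limit experiments in which Bayes estimators improve on maximum likelihood. See Ibragimov and Has'minskii [14] and, for several jumps, Grønneberg, Hermansen and Hjort [12]. Kang et al. [15] obtain the rate $n$ and a non-Gaussian limit for a single change plane. The smoothed estimator of Seo and Linton [19] is asymptotically normal, but at a suboptimal rate. In our problem the normal limit occurs at the optimal rate.

Compton and Valiant [5] use densities with many steps of unknown widths to show that the two-point testing rate for a location parameter can be unattainable when the shape is unknown. Dalalyan, Golubev and Tsybakov [7] find the exact loss from not knowing a smooth signal when estimating its shift. That loss is of second order, whereas here the unknown positions determine the rate, the limit experiment and the constant. We know of no earlier efficiency bound for a slope shared by a growing number of unknown discontinuities.

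Several of our tools are classical. Integrated likelihoods are reviewed by Berger, Liseo and Wolpert [3], and mixture models give bounds for incidental parameter problems in Bickel and Klaassen [4]. Our estimator is a one-step estimator in the sense of Le Cam, and its starting value uses pairwise comparisons in the spirit of Han [13]. The constant is computed from an identity of Dufresne [9] and a change of measure also used by Dieker and Yakir [8].

## 3. Estimators

Throughout, $\Theta$ is a nondegenerate compact interval, and $(C,Z)$ has a positive Lipschitz density on a rectangle $[c_-,c_+]\times[-1,1]$. The errors lie in $[0,1]$, and the inspection times cover the responses: $u+\theta z\in(c_-,c_+)$ for all $u\in[0,1]$, $|z|\le1$ and $\theta\in\Theta$. Fix $\delta>0$ such that this remains true for $u\in[-\delta,1+\delta]$. On that interval $q_\theta(u)$, $h_\theta(u)$ and $\sigma_\theta(u)$ are Lipschitz in $(\theta,u)$, and $q_\theta$ and $\sigma_\theta$ are bounded away from zero. These functions need not be known.

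Let $\mathcal F_m$ be the set of distributions on $[0,1]$ whose support points are at least $1/m$ apart. We assume that
$$m\to\infty,\qquad m^3/n\to0, \tag{3.1}$$
and put
$$\ell=m^2/n,\qquad r=m^{3/2}/n.$$
An atom of size $1/m$ can be located with precision $\ell$, and $r$ will be the precision for the slope. Note that $1/n\ll r\ll\ell\ll1/m$ and $m\ell^{-2}=r^{-2}$.

The numbers $g_j$ always add up to $\pi$. Call a sequence $F_n\in\mathcal F_m$ *balanced* if $\max_jg_j=O(1/m)$. Then $I_n$ is of exact order $r^{-2}$.

We first define the score of one atom. Take a trial slope $\vartheta$, an interval $J$ and working levels $0<\hat a<\hat b<1$. Label the observations with $W=C-\vartheta Z\in J$ so that $W_1<\dots<W_N$. The likelihood of a jump between $W_k$ and $W_{k+1}$, and its integral over the position of the jump, are
$$L_k=\prod_{i\le k}\hat a^{\Delta_i}(1-\hat a)^{1-\Delta_i}\prod_{i>k}\hat b^{\Delta_i}(1-\hat b)^{1-\Delta_i},\qquad \Lambda=\sum_{k=1}^{N-1}L_k(W_{k+1}-W_k).$$
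Put $\rho_k=L_k/\Lambda$ for $0<k<N$, $\rho_0=\rho_N=0$, and $\psi_k=\rho_k-\rho_{k-1}$. The profile likelihood $\max_kL_k$ is locally constant in $\vartheta$, but $\Lambda$ varies through the spacings, and
$$S:=\frac{\partial}{\partial\vartheta}\log\Lambda=\sum_{k=1}^N\psi_kZ_k,\qquad \psi_k=-(\hat b-\hat a)\,\rho_{k-1}\,\frac{\Delta_k-\hat b}{\hat b(1-\hat b)}\quad(1<k<N). \tag{3.2}$$
For a large integer $M$ we damp exceptional scores by the factor
$$\chi=\Bigl(1-\ell M^{-4}\Bigl[\max_k\rho_k+\bigl(\textstyle\sum_k\psi_k^2\bigr)^{1/2}\Bigr]\Bigr)_+ .$$
If $N<2$, set $S=\chi=0$. We read $0/0$ as $0$.

The estimator $\hat\theta_n$ is computed as follows. It uses preliminary estimators $\bar\theta_{n,\nu}$, constructed in Section 4.2 from $n$ observations and designed for atoms of size at least $1/\nu$.

(a) From the first $\lfloor n/M\rfloor$ observations compute $\vartheta=\bar\theta_{\lfloor n/M\rfloor,4m}$. Compute $W=C-\vartheta Z$ for the other $n'$ observations.

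(b) Cover $[0,1]$ by the cells of a grid with mesh $1/m$ and a uniform random offset. Split each cell into two end pieces of length $\eta/m$, where $\eta=(m^3/n)^{1/4}$, and the remaining core $J$. Let $\hat a$ and $\hat b$ be the averages of $\Delta$ over the left and right end pieces. Call the cell *active* if $\hat a,\hat b\in[1/M,1-1/M]$ and $1/M\le m(\hat b-\hat a)\le M$. Compute $S$ and $\chi$ on the core of each active cell.

(c) With sums over the active cells, put $\hat I_n=\sum\chi S^2$ and
$$\theta^*=\vartheta+\hat I_n^{-1}\sum\chi S,\qquad\text{provided}\quad \sum(\hat b-\hat a)\ge1-9M^{-1/2}. \tag{3.3}$$
If the proviso fails, which indicates large atoms, put $\theta^*=\bar\theta_{n,2m/M}$.

(d) Let $\hat\theta_n$ be the point of $[\vartheta-2M^3r,\vartheta+2M^3r]$ nearest to $\theta^*$.

In the theorems $M=M_n$ tends to infinity sufficiently slowly, at a speed that does not depend on $(\theta,F)$.

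**Theorem 3.1.** *For every sequence $\theta_n\in\Theta$ and every balanced sequence $F_n\in\mathcal F_m$, under $(\theta_n,F_n)$,*
$$I_n(\theta_n,F_n)^{1/2}(\hat\theta_n-\theta_n)\rightsquigarrow N(0,1),$$
*with convergence of second moments. Moreover, $\hat I_n/I_n(\theta_n,F_n)\to1$ in probability.*

In particular, $\hat\theta_n\pm1.96\,\hat I_n^{-1/2}$ is an asymptotic 95% confidence interval.

The next theorem shows that this cannot be improved, even if the masses are known and the positions are known to within a vanishing fraction of their spacing. Choose $\omega$ with $\ell\ll\omega\ll1/m$. For a vector $\xi$ with entries in $[-1,1]$, let $F_{n,\xi}$ be obtained from $F_n$ by moving $u_j$ to $u_j+\omega\xi_j$. Let $Q_{n,\theta}$ be the law of the sample when the $\xi_j$ are drawn independently from the density $\cos^2(\pi x/2)$ on $[-1,1]$.

**Theorem 3.2.** *Let $\theta_0$ be interior to $\Theta$, let $F_n\in\mathcal F_m$ be balanced, and write $I_n=I_n(\theta_0,F_n)$. There are statistics $\Gamma_n$ such that, under $Q_{n,\theta_0}$, $\Gamma_n\rightsquigarrow N(0,1)$ and, for every $\beta\in\mathbb R$,*
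$$\log\frac{dQ_{n,\theta_0+\beta/\sqrt{I_n}}}{dQ_{n,\theta_0}}=\beta\Gamma_n-\tfrac12\beta^2+o_P(1).$$
*Consequently, for all estimators $T_n$ and every continuous nondecreasing loss $H\ge0$,*
$$\lim_{K\to\infty}\liminf_{n\to\infty}\sup_{|\theta-\theta_0|\le Kr}\ \sup_\xi\ \mathrm E_{\theta,F_{n,\xi}}H\bigl(\sqrt{I_n}\,|T_n-\theta|\bigr)\ge \mathrm EH\bigl(|N(0,1)|\bigr).$$

The perturbed distributions are balanced, and their information is asymptotically equivalent to $I_n$. Hence Theorem 3.1, applied with $2m$ and a slightly longer interval than $[0,1]$, shows that the bound is attained for losses of at most quadratic growth.

The last theorem places no condition on the masses. Put
$$R(\theta)=\frac6{\pi^4}\Bigl(\int_0^1(q_\theta\sigma_\theta)^{-2/3}\,du\Bigr)^3.$$

**Theorem 3.3.** *Under* (3.1),
$$\inf_{T_n}\ \sup_{\theta\in\Theta,\,F\in\mathcal F_m}\mathrm E_{\theta,F}(T_n-\theta)^2\sim\frac{m^3}{n^2}\max_{\theta\in\Theta}R(\theta),$$
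*and $\hat\theta_n$ is asymptotically minimax.*

For instance, if $C$ is uniform and independent of $Z$, the minimax risk is asymptotic to
$$\frac{6}{\pi^4}\,\frac{(c_+-c_-)^2}{\operatorname{var}Z}\,\frac{m^3}{n^2}.$$
The exponent in (3.1) is sharp. By the remark at the end of Section 4.2, the risk $O(1/n)$ is attainable uniformly over all distributions on $[0,1]$, so the formula fails if $m^3/n\to\infty$. We do not treat the critical case $m^3\asymp n$, and we make no claim about the ordinary maximum likelihood estimator.

Two lemmas explain the constants. Let $B$ be two-sided standard Brownian motion, $\mathbb L(x)=e^{B(x)-|x|/2}$ and $\rho=\mathbb L/\int\mathbb L$.

**Lemma 3.4.** *We have $\mathrm E\rho(0)=1/6$. For every nonnegative translation invariant functional $\chi$ of $\rho$, we have $\mathrm E\chi\|\rho\|_2^2=\mathrm E\chi\rho(0)$.*

*Proof.* Dufresne's identity [9] says that $\int_0^\infty\mathbb L$ is distributed as $2/E_1$, with $E_1$ standard exponential. Hence $\rho(0)$ is distributed as
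$$\frac{E_1E_2}{2(E_1+E_2)}=\tfrac12(E_1+E_2)V(1-V),$$
where $E_2$ is an independent copy of $E_1$, and $V=E_1/(E_1+E_2)$ is uniform and independent of $E_1+E_2$. The mean is $1/6$.

Next, $\rho(x)^2=\mathbb L(x)\rho(0)\rho(x)$. By the Cameron–Martin formula, $\rho(x+\cdot)$ has the same law under $\mathbb L(x)\,d\mathrm P$ as $\rho$ has under $\mathrm P$. Therefore $\mathrm E\chi\rho(x)^2=\mathrm E\chi\rho(-x)\rho(0)$. Integrate over $x$. □

For $y\ge0$ and $i=1,2$ define
$$\chi_y=\bigl(1-y(\|\rho\|_\infty+\|\rho\|_2)\bigr)_+,\qquad \gamma_i(y)=\mathrm E\chi_y^i\rho(0)=\mathrm E\chi_y^i\|\rho\|_2^2 .$$
Then $\gamma_2\le\gamma_1\le1/6$, and both tend to $1/6$ as $y\downarrow0$.

For a set $\mathcal A$ of atoms, let $I_{\mathcal A}$ be (1.2) with the sum restricted to $\mathcal A$. The sign $\lesssim$ hides a constant depending only on the design and $\Theta$, and $\lesssim_M$ allows dependence on $M$ as well. The letter $c$ denotes positive constants of the first kind.

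**Lemma 3.5.** *Let $g_{\mathcal A}=\sum_{j\in\mathcal A}g_j$. Uniformly in $\theta$, $F\in\mathcal F_m$ and $\mathcal A$:*

(i) $g_{\mathcal A}\le\pi\sqrt{F(\mathcal A)}$;

(ii) $r^2I_{\mathcal A}\ge(1-o(1))(g_{\mathcal A}/\pi)^4/R(\theta)$;

(iii) *if $\max_jg_j\le K/m$, then* $r^2I_{\mathcal A}\lesssim K^3g_{\mathcal A}$.

*Proof.* The integral of $(v(1-v))^{-1/2}$ over a set of measure $x$ is at most $4\arcsin\sqrt{x/2}\le\pi\sqrt x$. This gives (i). Hölder's inequality gives
$$g_{\mathcal A}^4\le\frac{6I_{\mathcal A}}{n^2}\Bigl(\sum_j(q_\theta\sigma_\theta)^{-2/3}(u_j)\Bigr)^3.$$
By separation, the last sum is at most $m\int_0^1(q_\theta\sigma_\theta)^{-2/3}+O(1)$. This gives (ii). Part (iii) follows from $g_j^4\le(K/m)^3g_j$. □

## 4. Proof of Theorem 3.1

We compute the moments of the score in one cell, construct the preliminary estimator, and then sum over the cells. The number $M$ is fixed until Section 4.4.

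### 4.1. One cell

Consider $N$ independent observations conditioned on $W\in J\subset[-\delta,1+\delta]$. Put $t=\vartheta-\theta$, so that the true index is $W+tZ$. Define
$$\bar F(w)=\mathrm P(\Delta=1\mid W=w),\qquad \kappa(w)=\operatorname{cov}\bigl(Z,F(w+tZ)\mid W=w\bigr).$$
Given the $\sigma$-field $\mathcal H$ generated by all pairs $(W_k,\Delta_k)$, the $Z_k$ are independent, with means $h_\vartheta(W_k)+e_k$, where
$$e_k=\frac{\Delta_k-\bar F(W_k)}{\bar F(W_k)(1-\bar F(W_k))}\,\kappa(W_k),\qquad |\kappa(w)|\le F\bigl[w-|t|,w+|t|\bigr]. \tag{4.1}$$
The $\psi_k$ and $\chi$ are $\mathcal H$-measurable. Summation by parts gives
$$\sum_k\psi_kh_\vartheta(W_k)=-\sum_{k=1}^{N-1}\rho_k\bigl(h_\vartheta(W_{k+1})-h_\vartheta(W_k)\bigr).$$
Since $\sum\rho_k(W_{k+1}-W_k)=1$, this is bounded by the Lipschitz constant of $h_\vartheta$. Thus
$$\mathrm E(S\mid\mathcal H)=\sum_k\psi_ke_k+O(1). \tag{4.2}$$
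This is why $h_\theta$ need not be estimated.

Call levels $a<b$ *regular* if
$$a,b\in\Bigl[\frac1{2M},1-\frac1{2M}\Bigr],\qquad \frac1{2M}\le m(b-a)\le2M.$$
If the working levels are within $o(1/m)$ of regular levels, then (3.2) shows that on $\{\chi>0\}$
$$\sum_k\psi_k^2\lesssim_M\ell^{-2},\qquad |\psi_k|\lesssim_M(m\ell)^{-1}\quad(1<k<N). \tag{4.3}$$

All objects in the next lemma may depend on $n$, so its remainders are uniform.

**Lemma 4.1.** *Suppose that $|t|\le M^3r$, that $1/(2m)\le|J|\le1/m$, and that $N\sim n'\mathrm P(W\in J)$ with $n/2\le n'\le n$. Suppose that $F$ has exactly one support point $u$ within distance $M^3r$ of $J$, that $u\in J$, and that $\operatorname{dist}(u,\partial J)/\ell\to\infty$. Let its levels $a,b$ be regular, and let $|\hat a-a|+|\hat b-b|=o(1/m)$. Put*
$$\lambda=n'g^2q_\theta(u),\qquad \sigma=\sigma_\theta(u),\qquad y=\lambda\ell M^{-4}.$$
*Then $y\lesssim1/M$, and*
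$$\begin{aligned}
\mathrm E\chi S&=-t\lambda^2\sigma^2\gamma_1(y)+o(r\ell^{-2}),\\
\mathrm E\chi^iS^2&=\lambda^2\sigma^2\gamma_i(y)+o(\ell^{-2})\qquad(i=1,2),\\
\mathrm E1\{\chi>0\}S^4&\lesssim_M\ell^{-4}.
\end{aligned}$$

*Proof.* Write $p=b-a$. Regularity gives $g^2\sim p^2/(b(1-b))$ and $M^{-2}\lesssim m^2g^2\lesssim M^3$. Hence $y\lesssim1/M$ and $\lambda$ is of exact order $1/\ell$. By passing to subsequences, we may assume that $y$, $\sigma$ and $t/r$ converge.

*The likelihood process.* Let $k_0$ be the number of $W_k<u$, and let $N_u$ be the number of $W_k$ within $|t|$ of $u$. Then $\|N_u\|_4\lesssim_M nr=m^{3/2}$, so $g^2N_u\to0$ in probability.

Given the $W_k$, the increments $\log(L_k/L_{k-1})$ are independent and bounded by $O(g)$. To the right of $u+|t|$ the success probability is $b$, and the increments have mean $-\frac12g^2(1+o(1))$ and variance $g^2(1+o(1))$. To the left of $u-|t|$ the same holds with the sign of the mean reversed. The remaining $N_u$ increments have means and variances $O(g^2)$. Donsker's theorem for triangular arrays and the law of large numbers give, locally uniformly in $x$,
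$$L_{k_0+\lfloor x/g^2\rfloor}/L_{k_0}\rightsquigarrow\mathbb L(x),\qquad \lambda\bigl(W_{k_0+\lfloor x/g^2\rfloor}-u\bigr)\xrightarrow{P}x. \tag{4.4}$$

As $k$ moves away from $k_0$, each step multiplies $L_k^{1/2}$ by an independent factor with mean $1-g^2/8+o(g^2)$. The exceptions are $N_u$ steps, for which the mean is $1+O(g^2)$. The maximal inequality for nonnegative martingales therefore yields
$$\sup_k\ e^{g^2|k-k_0|/5}\,L_k/L_{k_0}=O_P(1). \tag{4.5}$$
For $\tau\in J$, the number $N(\tau)$ of observations between $u$ and $\tau$ is binomial, and $\mathrm Ee^{-g^2N(\tau)/5}\le e^{-c\lambda|\tau-u|}$. Thus (4.5) controls the tails of the integral $\Lambda$, and $\lambda\Lambda/L_{k_0}\rightsquigarrow\int\mathbb L$, jointly with (4.4).

The bound (4.5) also controls the tails of $\sum\psi_k^2$, and shows that $\psi_1$ and $\psi_N$ are $o_P(\lambda)$. On ranges $|k-k_0|\le A/g^2$ we use (3.2), the asymptotic equicontinuity in (4.4), and the law of large numbers for the partial sums of $(\Delta_k-\hat b)^2$. We obtain, jointly,
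$$\frac{\rho_{k_0}}\lambda\rightsquigarrow\rho(0),\qquad \frac{\max_k\rho_k}\lambda\rightsquigarrow\|\rho\|_\infty,\qquad \frac{\sum_k\psi_k^2}{\lambda^2}\rightsquigarrow\|\rho\|_2^2,\qquad \chi\rightsquigarrow\chi_y. \tag{4.6}$$
Moreover, $\rho_{k-1}/\rho_{k_0}\to1$ in probability, uniformly over the $N_u$ indices with $|W_k-u|\le|t|$.

*The mean.* Only these indices have $e_k\ne0$, and $|e_k|\lesssim_M1/m$. By (4.3), on $\{\chi>0\}$,
$$\Bigl|\sum_k\psi_ke_k\Bigr|\lesssim_M\ell^{-1}\bigl(N_um^{-2}+m^{-1}\bigr). \tag{4.7}$$
The right side has $L_4$-norm $O(r\ell^{-2})$. With probability tending to one $e_1=e_N=0$, and then
$$\sum_k\psi_ke_k=-\sum_k\rho_{k-1}V_k,\qquad V_k=(\hat b-\hat a)\frac{\Delta_k-\hat b}{\hat b(1-\hat b)}\,e_k.$$
For $|w-u|\le|t|$, the conditional laws of $Z$ given $W=w$ and given $W=u$ differ by $O(|t|)$ in total variation. Also $\int_{u-|t|}^{u+|t|}1\{w+tz\ge u\}\,dw=|t|+tz$. Consequently
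$$\int_J\kappa(w)\,dw=pt(\sigma^2+o(1)),\qquad \mathrm E\sum_kV_k=\lambda t(\sigma^2+o(1)).$$
We have $\sum|V_k|=O_P(\lambda r)$, and $\operatorname{var}\sum V_k\lesssim_M nr\,m^{-4}=o(\lambda^2r^2)$. Hence
$$\sum_k\psi_ke_k=-\rho_{k_0}\lambda t\sigma^2+o_P(r\ell^{-2}).$$
Combine this with (4.6) and the uniform integrability given by (4.7). The term $O(1)$ in (4.2) is negligible, because $r\ell^{-2}=n/m^{5/2}\to\infty$. This proves the first assertion.

*Higher moments.* Conditioning on $\Delta$ changes the density of $Z$ given $W$ by a factor $1+O(1/m)$. Therefore
$$\operatorname{var}(S\mid\mathcal H)=(\sigma^2+o(1))\sum_k\psi_k^2.$$
The second assertion follows from (4.3), (4.6) and bounded convergence, since the squared conditional mean is negligible by (4.7). The conditional fourth central moment of $S$ is at most a constant times $(\sum\psi_k^2)^2$. With (4.3) and (4.7), this gives the third assertion. □

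### 4.2. The preliminary estimator

**Proposition 4.2.** *For every $\nu\ge1$ there is a $\Theta$-valued estimator $\bar\theta_{n,\nu}$ with the following property. If $F$ is any distribution on $[0,1]$ whose atoms of size at least $1/\nu$ have total mass at least $\mu>0$, then*
$$\|\bar\theta_{n,\nu}-\theta\|_4\lesssim\frac{\nu^{3/2}}{n\mu^2}.$$

*Proof.* We may assume that $n$ is large. Take two disjoint subsamples whose sizes are independent Poisson variables with mean $n/4$. There are too few observations with probability at most $e^{-cn}$, in which case we return any point of $\Theta$. This does not affect the bound, so we treat the subsamples as independent Poisson processes.

*A test of sign.* Fix $\vartheta\in\Theta$ and $0<s\le|\Theta|$, and put $W=C-\vartheta Z$. Consider the bins $[i/n,(i+1)/n)$ contained in $[-\delta,1+\delta]$. From the second subsample choose at random, in bin $i$, one observation with $Z\ge1/2$ and one with $Z\le-1/2$. Let $D_i$ be the first response minus the second, and put $D_i=0$ if there is no such pair.

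Put $l=8\sqrt\nu\,s$. If $l>\delta$, select all bins. Otherwise let $\tilde F$ be the isotonic regression of $\Delta$ on $W$ in the first subsample, extended monotonically, and select bin $i$ if
$$\tilde F(i/n+l)-\tilde F(i/n-l)\ge1/(2\nu).$$
Let $T(\vartheta,s)$ be the sum of the selected $D_i$. We claim that, for $s/2\le|\vartheta-\theta|\le s$ and $x=ns/\nu^{3/2}$,
$$\mathrm P\bigl(\operatorname{sgn}T(\vartheta,s)\ne\operatorname{sgn}(\vartheta-\theta)\bigr)\lesssim e^{-c\mu^2x}. \tag{4.8}$$

We may assume that $x\ge16$ and, by symmetry, that $\vartheta>\theta$. The $D_i$ are independent, and each pair exists with probability bounded away from zero. Its two true indices lie on opposite sides of $[i/n-s/8,\,i/n+s/8]$. Hence
$$\mathrm ED_i\gtrsim F[i/n-s/8,\,i/n+s/8]. \tag{4.9}$$
The increments of $\tilde F$ used for selection add up to at most $2nl+1$. So in either case the number of selected bins is $\lesssim\nu nl$.

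Call an atom $u$ of size at least $1/\nu$ *found* if all bins with $|i/n-u|\le s/8$ are selected. This is automatic if $l>\delta$. Otherwise it holds as soon as
$$\tilde F(u+l/2)\ge F(u)-\frac1{4\nu},\qquad \tilde F(u-l/2)\le F(u-)+\frac1{4\nu}.$$
Let $N'$ be the number of points of the first subsample in $[u+s,u+l/2]$. It is Poisson with mean $\gtrsim nl$. By the max–min formula for isotonic regression (see [11]), $\tilde F(u+l/2)$ is at least the minimum over $k\ge N'$ of the average of the first $k$ responses to the right of $u+s$, provided $N'\ge1$. These responses have means at least $F(u)$.

By Hoeffding's maximal inequality, the first condition thus fails with probability at most
$$\mathrm Ee^{-N'/(8\nu^2)}\le e^{-cx}.$$
The second condition is treated in the same way. By Markov's inequality, the atoms found have mass at least $\mu/2$, except with probability $4e^{-cx}$. In that case (4.9) shows that the conditional mean of $T$ is $\gtrsim ns\mu$. Since $(ns\mu)^2/(\nu nl)=\mu^2x/8$, Hoeffding's inequality gives (4.8).

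*The search.* Let $s_j=(4/5)^j|\Theta|$, and let $\vartheta_0$ be the midpoint of $\Theta$. Obtain $\vartheta_{j+1}$ by rounding
$$\vartheta_j-\tfrac14s_j\operatorname{sgn}T(\vartheta_j,s_j)$$
to a fixed regular grid of $\Theta$ that contains the endpoints and has mesh between $s_j/20$ and $s_j/10$. Stop when $s_j\le1/n$, and call the result $\bar\theta_{n,\nu}$.

If $|\vartheta_j-\theta|\le s_j$, then $|\vartheta_{j+1}-\theta|\le s_{j+1}$, unless $|\vartheta_j-\theta|\ge s_j/2$ and the test errs. Only a bounded number of possible values of $\vartheta_j$ lie within $s_j$ of $\theta$. The steps from $j$ onward have total length at most $2s_j$. A union bound and (4.8) give
$$\mathrm P\bigl(|\bar\theta_{n,\nu}-\theta|>3s_j\bigr)\lesssim\sum_{i<j}\exp\bigl(-c\mu^2ns_i/\nu^{3/2}\bigr).$$
Integration of this tail bound proves the proposition. □

*Remark.* If all bins are always selected, then (4.9) gives $\mathrm ET\gtrsim ns$ for every $F$ on $[0,1]$. The error probability of the test is then $\lesssim e^{-cns^2}$, and the same search has mean squared error $O(1/n)$.

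### 4.3. Summing over the cells

Let $M\ge10^4$. The estimates of this subsection are uniform in $\theta\in\Theta$ and $F\in\mathcal F_m$, whether or not $F$ is balanced.

There are at most $m+1$ atoms, so those of size at least $1/(4m)$ carry at least half the mass. Proposition 4.2 gives $\|\vartheta-\theta\|_4\lesssim Mr$. If $|\vartheta-\theta|>M^3r$, then $|\hat\theta_n-\theta|\le3|\vartheta-\theta|$. Therefore
$$\mathrm E\bigl(r^2+(\hat\theta_n-\theta)^2\bigr)1\{|\vartheta-\theta|>M^3r\}\lesssim M^{-2}r^2. \tag{4.10}$$
We now condition on a value of $\vartheta$ with $|t|=|\vartheta-\theta|\le M^3r$. Then $\hat\theta_n$ lies between $\theta$ and $\theta^*$, is within $3M^3r$ of $\theta$, and equals $\theta^*$ if $|\theta^*-\theta|\le M^3r$.

*Good cells.* Call a cell *good* if no atom is within $2\eta/m$ of its endpoints, and $\hat a,\hat b$ are within $\eta/m$ of the values of $F$ at these endpoints. Consider the cell that contains a given point. Because of the random offset, it violates the first condition with probability $O(\eta)$. Given that condition, $\hat a$ and $\hat b$ have mean squared errors $O(m/(n\eta))=O(\eta^3/m^2)$. So it violates the second with probability $O(\eta)$ as well. Consequently
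$$\#\{\text{bad cells}\}=o_P(m),\qquad F(\text{union of the bad cells})=o_P(1). \tag{4.11}$$

For large $n$, every good active cell contains exactly one atom. Let $\mathcal A$ be the set of these atoms. By (4.11),
$$\sum_{\text{active}}(\hat b-\hat a)=F(\mathcal A)+o_P(1). \tag{4.12}$$
Call an atom *heavy* if $p_j\ge M/(2m)$. An atom in a good cell belongs to $\mathcal A$ for large $n$ if it is not heavy and satisfies $mp_j\ge2/M$, $a_j\ge2/M$ and $b_j\le1-2/M$. The atoms that are not heavy and violate one of these three inequalities have mass at most $6/M+o(1)$. We conclude:

(H) If the heavy atoms have mass at most $M^{-1/2}$, the proviso in (3.3) holds with probability tending to one.

Conversely, on the event that the proviso holds, (4.12) and Lemma 3.5 (i) give
$$\pi-g_{\mathcal A}\le10M^{-1/4}, \tag{4.13}$$
apart from an event whose probability tends to zero.

Let $\mathcal G$ be generated by $\vartheta$, the offset, the observations outside the cores, and the number of observations in each core. It determines which cells are good and which are active. Given $\mathcal G$, the cores contain independent samples. By Chebyshev's inequality and $m^2/n\to0$, their sizes are $n'\mathrm P(W\in J)(1+o_P(1))$, simultaneously for all cores. Since $\ell=\eta^4/m\ll\eta/m$, Lemma 4.1 applies to all good active cells.

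*Bad active cells.* For these write $\chi S=\chi(S-\mathrm E(S\mid\mathcal H))+\chi\mathrm E(S\mid\mathcal H)$. The first terms are conditionally independent and centered, with variances $\lesssim_M\ell^{-2}$. By (4.11), their sum is $o_P(1/r)$.

By (4.1), $\mathrm E(|e_k|\mid W_1,\dots,W_N)=2|\kappa(W_k)|$. If the cell has $F$-mass $p$, then (4.1)–(4.3) give
$$\mathrm E\bigl(1\{\chi>0\}\,|\mathrm E(S\mid\mathcal H)|\ \big|\ \mathcal G\bigr)\lesssim_M1+p\Bigl(\frac{nr}{m\ell}+\frac1\ell\Bigr)\lesssim1+\frac pr.$$
By (4.11), the sum of these bounds is $O(m)+o_P(1/r)=o_P(1/r)$. The same two estimates show that the bad cells contribute $o_P(r^{-2})$ to $\hat I_n$.

*The one-step estimator.* With the notation of Lemma 4.1, put $A_i=\sum_{j\in\mathcal A}\lambda_j^2\sigma_j^2\gamma_i(y_j)$. Since $y_j\lesssim1/M$ and $n'/n\ge1-1/M$, there are numbers $\epsilon_M\to0$ such that
$$(1-\epsilon_M)I_{\mathcal A}\le A_2\le A_1\le I_{\mathcal A}. \tag{4.14}$$
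Take $M$ so large that $\epsilon_M<1$. When (4.13) holds, $A_1$ and $A_2$ are of exact order $r^{-2}$, by regularity and Lemma 3.5 (ii). Lemma 4.1, Chebyshev's inequality and Lyapunov's theorem now give
$$\hat I_n=A_1+o_P(r^{-2}),\qquad \sum\chi S=-tA_1+\sqrt{A_2}\,\mathcal N_n+o_P(r^{-1}),$$
where $\mathcal N_n$ is asymptotically standard normal given $\mathcal G$. Hence, on the event that the proviso holds,
$$\theta^*-\theta=\frac{\sqrt{A_2}}{A_1}\,\mathcal N_n+o_P(r). \tag{4.15}$$

### 4.4. Letting $M$ increase

Suppose that $\max_jg_j\le K/m$ with $K<M$. Since $p_j\le g_j/2$, there are no heavy atoms, and (H) applies. By (4.13) and Lemma 3.5, $1-I_{\mathcal A}/I_n\lesssim K^3M^{-1/4}$ with probability tending to one.

Consider the quadratic Wasserstein distance between the law of $\sqrt{I_n}(\hat\theta_n-\theta)$ and $N(0,1)$, and add to it $\mathrm E(|\hat I_n/I_n-1|\wedge1)$. Let $D_n(M,K)$ be the supremum of this sum over all $\theta$ and all $F\in\mathcal F_m$ with $\max_jg_j\le K/m$. By (4.10), (4.14), (4.15) and the properties of step (d) noted after (4.10),
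$$\lim_{M\to\infty}\limsup_{n\to\infty}D_n(M,K)=0\qquad\text{for every }K.$$
Choose $n_M\uparrow\infty$ such that $D_n(M,K)$ exceeds its upper limit by at most $1/M$ for all $n\ge n_M$ and all integers $K<M$. For every $M_n\to\infty$ with $n_{M_n}\le n$, we have $D_n(M_n,K)\to0$ for every $K$. This proves Theorem 3.1. □

## 5. Proof of Theorem 3.2

We show that the Fisher information of the mixture is at most $I_n(1+o(1))$. By Lemma 4.1, the statistics $\chi S$ nearly attain the corresponding Cramér–Rao bound. This forces differentiability in quadratic mean, and the expansion follows. Constants in this section may depend on $\sup_n\max_jmg_j$.

### 5.1. Independent strata

Put $W=C-\theta_0Z$ and $J_j=[u_j-1/(3m),\,u_j+1/(3m)]$. For $|\theta-\theta_0|\le\ell$ and large $n$, the law of an observation with $W\notin\bigcup J_j$ does not depend on $(\theta,\xi)$.

The allocation of the observations to the $J_j$ is ancillary, and we condition on it. We may assume that the stratum sizes satisfy $N_j\sim n\mathrm P(W\in J_j)$ uniformly in $j$. The strata are then independent under $Q_{n,\theta}$. Denote their densities by $Q_{j,\theta}$.

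Let $s=\beta/\sqrt{I_n}=O(r)$ and $\alpha=m^{-7/4}$. Because $\sqrt{b_j}\le\sqrt{a_j}+g_j/2$, and similarly for $1-a_j$, the atoms with $a_j<\alpha$ or $b_j>1-\alpha$ have total mass $O(\alpha)$. Couple the samples under $\theta_0$ and $\theta_0+s$ through the same $\xi$, design and errors. They differ in these strata with probability $O(nr\alpha)=O(m^{-1/4})$. So the likelihood ratio of these strata tends to one in probability, and we discard them.

For the remaining atoms, $p_j/\min(a_j,1-b_j)=O(m^{-1/8})$.

### 5.2. The information in a stratum

Drop the index $j$, and put $\lambda=ng^2q_{\theta_0}(u)$ and $\sigma=\sigma_{\theta_0}(u)$. Let $\varpi$ be the prior density of the position $\tau=u+\omega\xi$. Let $L_\theta(\tau)$ be the conditional likelihood of the responses in the stratum, and write $U_k=C_k-\theta Z_k$.

The function $\theta\mapsto\int L_\theta\varpi$ is positive and Lipschitz. Where the $U_k$ are distinct, its logarithmic derivative is $\sum_k\zeta_kZ_k$, where $\zeta_k$ is the jump at $U_k$ of the posterior density $\phi=L_\theta\varpi/\int L_\theta\varpi$.

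Under $Q_\theta$ the $Z_k$ are independent given all pairs $(U_k,\Delta_k)$. If $\zeta_k\ne0$, then $U_k$ is in the support of $\varpi$, and the restriction $W_k\in J$ holds whatever the value of $Z_k$. Hence the Fisher information of the stratum is
$$i(\theta)=\mathrm E\sum_k\sigma_\theta^2(U_k)\zeta_k^2+\mathrm E\Bigl(\sum_kh_\theta(U_k)\zeta_k\Bigr)^2. \tag{5.1}$$
Integration by parts gives
$$\sum_kh_\theta(U_k)\zeta_k=-\int\bigl(h_\theta'+h_\theta\varpi'/\varpi\bigr)\phi.$$
By Jensen's inequality and $\mathrm E\phi=\varpi$, the second term of (5.1) is $O(\omega^{-2})=o(\ell^{-2})$.

For the first term, single out one of the unordered observations, and let $\phi_-$ be the posterior density based on the others. Given those and its own index $U$, its response is Bernoulli with parameter $v=a+p\int_{-\infty}^U\phi_-\in[a,b]$. Its jump satisfies
$$|\zeta|=\frac{p\,\phi_-(U)}{v^\Delta(1-v)^{1-\Delta}}.$$
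The conditional mean of $\zeta^2$ is therefore $p^2\phi_-^2(U)/(v(1-v))$, and $p^2/(v(1-v))\sim g^2$ uniformly. By the definition of a posterior density, $\mathrm E\int\phi_-^2=\mathrm E\phi_-(\tau)$. Consequently
$$i(\theta)=(1+o(1))\,\lambda\sigma^2\,\mathrm E\phi_-(\tau)+o(\ell^{-2}). \tag{5.2}$$

Writing $L$ for the likelihood of the $N-1$ other observations, we have
$$\frac1{\phi_-(\tau)}=\int\frac{\varpi(\tau')}{\varpi(\tau)}\,\frac{L(\tau')}{L(\tau)}\,d\tau'. \tag{5.3}$$
Let $J'$ be the interval of length $\ell$ that starts at $\tau$ and runs in the direction of $u$. On $J'$ we have $\varpi\ge\varpi(\tau)/2$, since $\ell/\omega\to0$. By Jensen's inequality,
$$\ell^2\phi_-^2(\tau)\le\frac4\ell\int_{J'}\Bigl(\frac{L(\tau)}{L(\tau')}\Bigr)^2d\tau'.$$
Given $\tau$, an observation between $\tau$ and $\tau'$ contributes a factor with mean $1+O(g^2)$ to the integrand, and any other observation contributes the factor 1. Hence
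$$\mathrm E\bigl(\ell^2\phi_-^2(\tau)\mid\tau\bigr)\le4\exp\bigl(O(n\ell g^2)\bigr)=O(1).$$
In every remaining stratum, therefore,
$$i(\theta)\lesssim ng^2/\ell+o(\ell^{-2})\lesssim\ell^{-2}. \tag{5.4}$$

Now fix $M$ and suppose that the levels are regular. For fixed $\xi\in(-1,1)$ and $A>0$, the ratio of the prior densities in (5.3) tends to one uniformly on $|\tau'-\tau|\le A/\lambda$. The convergence (4.4) involves only the observations near the atom, and applies here with $t=0$. Thus $\phi_-(\tau)/\lambda$ is bounded above by variables that converge in law to $1/\int_{-A}^A\mathbb L$.

Using the second moment bound, letting $A\to\infty$ and applying Lemma 3.4, we get $\limsup\mathrm E\phi_-(\tau)/\lambda\le1/6$. By (5.2),
$$i(\theta)\le\lambda^2\sigma^2/6+o(\ell^{-2}).$$
This holds along arbitrary sequences, hence uniformly over the regular atoms and over $|\theta-\theta_0|\le\ell$.

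For large $M$, the atoms that are not regular have mass at most $2/M$ eventually. By (5.4) and Lemma 3.5 (i), their total information is at most $O(M^{-1/2}r^{-2})+o(r^{-2})$. As $M$ is arbitrary,
$$\sum_j\ \sup_{|\theta-\theta_0|\le\ell}i_j(\theta)\le I_n(1+o(1)). \tag{5.5}$$

### 5.3. The expansion

Put $d_j=\sqrt{Q_{j,\theta_0+s}}-\sqrt{Q_{j,\theta_0}}$. Absolute continuity in $\theta$ and the Cauchy–Schwarz inequality give $\|d_j\|_2^2\le\frac14s^2\sup_\theta i_j(\theta)$. By (5.4) and (5.5),
$$\max_j\|d_j\|_2=O(m^{-1/2}),\qquad \sum_j\|d_j\|_2^2\le\tfrac14\beta^2+o(1). \tag{5.6}$$

For a regular atom let $X_j=\chi S$, computed on $J_j$ with $\vartheta=\theta_0$ and the true levels. Put $X_j=0$ otherwise. Lemma 4.1 applies with $n'=n$, with $t=0$ or $t=-s$, and uniformly in $\xi_j$. Hence it applies to the mixtures too. Define $A_1,A_2$ as before, with $\mathcal A$ the set of regular atoms. By (4.14) and Lemma 3.5, $A_i/I_n\to1$ if first $n\to\infty$ and then $M\to\infty$.

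We have
$$\mathrm E_{\theta_0+s}X_j-\mathrm E_{\theta_0}X_j=2\int X_jd_j\sqrt{Q_{j,\theta_0}}+\int X_jd_j^2.$$
By Hölder's inequality and the fourth moment bounds, the last term is at most
$$\|d_j\|_2^{3/2}\Bigl(\int X_j^4d_j^2\Bigr)^{1/4}=O(m^{-3/4}\ell^{-1})=o(r\ell^{-2})$$
in absolute value. Summing over $j$ gives $2\sum_j\int X_jd_j\sqrt{Q_{j,\theta_0}}=sA_1+o(1/r)$. Together with (5.6), this yields
$$\sum_j\bigl\|d_j-\tfrac12sX_j\sqrt{Q_{j,\theta_0}}\bigr\|_2^2\le\tfrac14s^2(I_n-2A_1+A_2)+o(1). \tag{5.7}$$

These estimates are uniform over bounded sets of $\beta$. We can therefore let $M$ increase so slowly that the left side of (5.7) tends to zero for every $\beta$ and, by Lemma 4.1, under $\theta_0$,
$$\sum_j|\mathrm EX_j|=o(I_n^{1/2}),\qquad \sum_j\mathrm EX_j^2\sim I_n,\qquad \sum_j\mathrm EX_j^4=o(I_n^2).$$
Then $\Gamma_n=I_n^{-1/2}\sum_jX_j\rightsquigarrow N(0,1)$.

The rest is Le Cam's argument. Let $Y_j=2d_j/\sqrt{Q_{j,\theta_0}}$. By (5.7), $\sum\mathrm E(Y_j-sX_j)^2\to0$. Hence $\max|Y_j|\to0$ and $\sum Y_j^2\to\beta^2$ in probability. Also
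$$\sum_j(Y_j-\mathrm EY_j)=\beta\Gamma_n+o_P(1),\qquad \sum_j\mathrm EY_j=-\sum_j\|d_j\|_2^2\to-\tfrac14\beta^2.$$
The log likelihood ratio is thus
$$2\sum_j\log(1+Y_j/2)=\sum_jY_j-\tfrac14\sum_jY_j^2+o_P(1)=\beta\Gamma_n-\tfrac12\beta^2+o_P(1).$$

By the Hájek–Le Cam theorem ([20], Theorem 3.11.5), the local asymptotic minimax risk in a sequence of experiments with this expansion is at least $\mathrm EH(|N(0,1)|)$. The risk under $Q_{n,\theta}$ is an average over $\xi$, and so is at most the supremum over $\xi$. This proves Theorem 3.2. □

## 6. Proof of Theorem 3.3

The lower bound comes from the case of equality in Hölder's inequality, and the upper bound from the uniform estimates of Section 4.3.

### 6.1. Lower bound

Fix an interior point $\theta_0$ and $0<\epsilon<1$, and put $m'=\lfloor(1-\epsilon)m\rfloor$. Let $F_n$ have atoms at $u_j=(j-\frac12)/m'$, $1\le j\le m'$, with
$$F_n(u_j)=\sin^2\Bigl(\frac{g_1+\dots+g_j}2\Bigr),\qquad g_j=\pi\,\frac{(q_{\theta_0}\sigma_{\theta_0})^{-2/3}(u_j)}{\sum_i(q_{\theta_0}\sigma_{\theta_0})^{-2/3}(u_i)}.$$
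These $g_j$ agree with those in (1.2). The sequence is balanced, and
$$I_n(\theta_0,F_n)^{-1}\sim(1-\epsilon)^3R(\theta_0)\,r^2.$$
Since $\omega=o(1/m)$, all $F_{n,\xi}$ belong to $\mathcal F_m$ for large $n$. Apply Theorem 3.2 with $H(x)=x^2$. Then let $\epsilon\downarrow0$, and let $\theta_0$ approach a maximizer of the continuous function $R$.

### 6.2. Upper bound

Fix $M$, and split the risk of $\hat\theta_n$ over three events.

The event $|\vartheta-\theta|>M^3r$ contributes $O(M^{-2}r^2)$, by (4.10). On its complement, $|\hat\theta_n-\theta|\le|\theta^*-\theta|\wedge3M^3r$.

Consider next the part of the complement on which the proviso in (3.3) fails. If the heavy atoms have mass at most $M^{-1/2}$, then by (H) this event contributes $o(r^2)$. Otherwise Proposition 4.2 applies with $\nu=2m/M$ and $\mu=M^{-1/2}$, and the contribution is at most
$$\mathrm E(\bar\theta_{n,2m/M}-\theta)^2\lesssim M^2(m/M)^3n^{-2}=r^2/M.$$

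On the remaining event (4.15) holds. By (4.13), (4.14) and Lemma 3.5 (ii),
$$\frac{A_2}{A_1^2}\le\frac1{(1-\epsilon_M)I_{\mathcal A}}\le\frac{(1+o(1))\,R(\theta)\,r^2}{(1-\epsilon_M)\bigl(1-10M^{-1/4}/\pi\bigr)^4}.$$
Since $|\hat\theta_n-\theta|/r$ is bounded on this event, its contribution to the risk is at most the right side plus $o(r^2)$.

All three estimates are uniform in $(\theta,F)$. Therefore
$$\limsup_{M\to\infty}\ \limsup_{n\to\infty}\ \sup_{\theta\in\Theta,\,F\in\mathcal F_m}r^{-2}\,\mathrm E(\hat\theta_n-\theta)^2\le\max_\theta R(\theta).$$
After enlarging the numbers $n_M$ of Section 4.4, the same bound holds along $M=M_n$. This proves Theorem 3.3. □
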